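# Leverage Score Sampling for the Minimum Volume Covering Ellipsoid without a Decay Assumption: Sharp Optimality Gap and Exact Recovery for Elliptical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to approximate the Minimum Volume Covering Ellipsoid (MVCE) of $n$ points in $d$ dimensions is to keep only the $s$ points of highest leverage. The existing analysis of this method needs rapidly decaying leverage scores, although experiments succeed even when the scores are almost uniform. We remove the decay assumption for elliptical data with unknown shape and arbitrary radii. For $s\ge 4d$ and $\log n\le d/\log^2 d$, the log-determinant optimality gap is $O(d^2/s+\sqrt{d\log n})$ with high probability, uniformly over the radii. Both terms are sharp. For a broad class of radial laws, the method recovers the ellipsoid *exactly*, from $1+o(1)$ times the fewest points that any selection rule could use. This number is about $3d/2$ for rotated Cauchy data, and of order $d^{3/2}\sqrt{\log n}$ for Gaussian data. We also give a counterexample to the previously claimed worst-case bound, and a repair that makes the gap zero.

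## 1 Introduction

The smallest ellipsoid containing a point cloud is used to detect outliers, to describe uncertainty sets and to round convex bodies. The dual of the problem of finding it is the D-optimal design problem [2].

Algorithms for these problems include Frank–Wolfe methods [3, 4], active set and deletion strategies [5, 6, 7], and methods that repeatedly compute reweighted leverage scores [8, 9, 10]. They discover the important points gradually, by testing the data against a sequence of trial ellipsoids.

Harris, Eshragh, Lamichhane, Shaw-Carmody and Stojanovski [1] proposed to compute the ordinary leverage scores once, keep the highest-scoring rows, and solve the smaller problem. Their analysis requires the discarded scores to sum to less than one, and they obtain a small sample by assuming a power law. For Gaussian data this requirement allows only about $n/d$ rows to be discarded. Nevertheless, their Gaussian experiment discards $99.9\%$ of the rows with almost no loss. They leave the removal of the power law assumption as future work.

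We remove it for elliptical data, which include their Gaussian and rotated Cauchy datasets. The explanation is that the leverage score of a point and its importance to the MVCE are both governed by its unobserved radius. This remains true for tails so heavy that the sample covariance does not estimate the shape of the distribution.

Sections 2 and 3 describe the problem and the sampling rule, and Section 4 describes the model. The main theorems are in Sections 5 and 6, followed by examples in Section 7 and conclusions in Section 8. The proofs are in Appendices A–E.

### 1.1 Contributions

We determine the optimality gap of leverage score sampling, up to a constant factor, in the worst case over all sequences of radii (Theorems 5.1 and 5.2). No moment, regularity or decay assumption is made. In particular, $O(d/\varepsilon)$ rows give D-efficiency $1-O(\varepsilon+\sqrt{\log n/d})$. The upper bound also allows approximate scores.

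We then show that the leverage ranking identifies the points that determine the ellipsoid (Theorem 6.1). When the logarithm of the radius has a log-concave density, with hazard rate in a wide range, the sample needed for an exact solution is asymptotically as small as that of an oracle which knows the answer (Corollary 6.2).

For arbitrary data, we correct the final gap bound of [1] in Section 3.1.

### 1.2 Limitations

Our main theorems concern the centred problem and require independent uniform directions, up to an unknown linear map. They do not cover data with independent lognormal coordinates. Some assumption is unavoidable, since the gap can be infinite for arbitrary data. The constants are not optimised, and we claim no improvement in worst-case running time.

**Notation.** We write $[n]=\{1,\dots,n\}$, $L=\log n$ and $t_+=\max(t,0)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise. We write $a\asymp b$ when $ca\le b\le Ca$. Our probability bounds are vacuous for small $d$, so the proofs assume that $d$ is large.

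## 2 The minimum volume covering ellipsoid problem

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_1,\dots,x_n$. For $S\subseteq[n]$, consider

$$\min\{-\log\det Q:\ Q\succ0,\ x_i^\top Qx_i\le1\ \text{ for } i\in S\}\tag{P}$$

and its dual

$$\max\Big\{\log\det\sum_{i\in S}w_ix_ix_i^\top:\ w\ge0,\ \sum_{i\in S}w_i=d\Big\}.\tag{D}$$

**Proposition 2.1** ([2], Chapter 2). *If the rows in $S$ span $\mathbb R^d$, then (P) and (D) have a common value $G(S)$, and (P) has a unique solution $Q_S$. Every optimal $w$ satisfies $\sum_i w_ix_ix_i^\top=Q_S^{-1}$, and $w_i=0$ whenever $x_i^\top Q_Sx_i<1$.*

The optimality gap is
$$\operatorname{gap}(S)=G([n])-G(S).$$
It is the quantity $g^*-g_s^*$ of [1]. The D-efficiency of $S$ is $e^{-\operatorname{gap}(S)/d}$. We call $S$ *exact* if its gap is zero, or equivalently if $Q_S=Q_{[n]}$.

Define the leave-one-out value
$$\nu_i=x_i^\top Q_{[n]\setminus\{i\}}\,x_i .$$

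**Lemma 2.2.** *Every exact set contains $\{i:\nu_i>1\}$. Every set containing $\{i:\nu_i\ge1\}$ is exact.*

*Proof.* If an exact set omits $i$, then $Q_{[n]\setminus\{i\}}=Q_{[n]}$, so $\nu_i\le1$. If $\nu_i<1$, then again $Q_{[n]\setminus\{i\}}=Q_{[n]}$, and row $i$ has weight zero in every optimal design. ∎

## 3 Sampling using leverage scores

The leverage scores $\ell_i=x_i^\top(X^\top X)^{-1}x_i$ lie in $[0,1]$ and sum to $d$. We will use their odds, which by the Sherman–Morrison formula are
$$o_i=\frac{\ell_i}{1-\ell_i}=x_i^\top\Big(\sum_{j\ne i}x_jx_j^\top\Big)^{-1}x_i .\tag{1}$$

### 3.1 Deterministic sampling

The *top-$s$ sample* consists of the $s$ rows of highest leverage [1, 11]. More generally, a set $S$ of $s$ rows is a *$\beta$-approximate top-$s$ sample* if
$$\ell_i\le e^\beta\ell_j\qquad\text{for all } i\notin S,\ j\in S .$$
Ranking by scores that are correct within a factor $e^{\beta/2}$ produces such a set.

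Suppose the scores outside the top-$s$ sample sum to less than $\varepsilon<1$. Theorem 6.1 of [1] asserts that the gap is then below $d\log\frac{1+\delta}{1-\varepsilon}$ for every $\delta>0$. This is false.

**Example 3.1.** Let $d=2$ and $N\ge10$. Take $N$ copies each of $(1,1)$ and $(1,-1)$, together with $(\sqrt{10},0)$ and $(0,\sqrt{3/2})$. Then $X^\top X=\operatorname{diag}(2N+10,\,2N+3/2)$, and the threshold $\varepsilon=1/N$ discards exactly the last row. The solution of (P) is $\operatorname{diag}(1/10,9/10)$ for the sample and $\operatorname{diag}(1/10,2/3)$ for the full data. The gap is $\log1.35$ for every $N$, whereas the asserted bound tends to zero.

The proof in [1] assumes that the optimal weights of the kept rows dominate those of the discarded rows, which cannot be arranged in general. A slightly larger sample gives a stronger conclusion.

**Proposition 3.2.** *If the scores outside the top-$s$ sample sum to less than $\varepsilon<1$, then the top $\min\{n,\lceil s/(1-\varepsilon)\rceil\}$ rows form an exact set.*

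*Proof.* Order the rows by decreasing leverage, and let $X_s$ contain the first $s$. Since $x_ix_i^\top\preceq\ell_iX^\top X$, we have $X_s^\top X_s\succeq(1-\varepsilon)X^\top X$, as in [1]. If $j>s/(1-\varepsilon)$, then $\ell_j\le\varepsilon/(j-s)\le(1-\varepsilon)/s$. The least-norm solution of $X_s^\top\alpha=x_j$ therefore satisfies $|\alpha|^2\le1/s$, so $\|\alpha\|_1\le1$. Thus every centred ellipsoid containing the first $s$ rows contains $x_j$. ∎

Without any assumption there is no guarantee. For $N$ copies of $(1,0)$ and $N+1$ copies of $(0,1)$, the top $N$ rows do not span the plane.

## 4 Our approach

We assume that
$$x_i=\sqrt{\rho_i}\,B\theta_i,\qquad i=1,\dots,n,\tag{E}$$
where $B$ is invertible, the $\theta_i$ are independent and uniform on the unit sphere, and the squared radii $\rho_i>0$ are arbitrary fixed numbers. The algorithm knows neither $B$ nor the radii. Conditioning on the radii puts an independent sample from any nondegenerate centred elliptical law with no atom at the origin in this form.

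Scores and gaps do not depend on $B$. For the analysis, we label the rows so that $\rho_1\ge\dots\ge\rho_n$.

Define $\lambda$, the *water-filling weights* $w_i$, and $\mu$ by
$$w_i=\Big(1-\frac{\lambda}{\rho_i}\Big)_+,\qquad\sum_iw_i=d,\qquad\sum_i\frac{\rho_i}{\rho_i+\mu}=d.\tag{2}$$
Since $(1-z/\rho)_+<\rho/(\rho+z)$ for $z>0$, we have $\lambda<\mu$.

To see where these come from, take $B=I$. For a design $u$ with matrix $M=\sum_j u_jx_jx_j^\top$,
$$x_i^\top M^{-1}x_i=\frac{\rho_i\xi_i}{1+u_i\rho_i\xi_i},\qquad\xi_i=\theta_i^\top(M-u_ix_ix_i^\top)^{-1}\theta_i .$$
If all the $\xi_i$ were equal, the optimality conditions would give $u=w$. The same simplification in (1) would give $o_i=\rho_i/\mu$. So the optimal design should be supported on the rows of highest leverage.

There are two difficulties in proving this. For arbitrary radii the $\xi_i$ need not concentrate. Also, both the sample and the optimal weights depend on all the directions.

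### 4.1 Computational complexity

The top-$s$ sample can be found in two passes, with $O(nd^2)$ operations and $O(d^2+sd)$ storage. The solver then sees only $s$ rows, so its accuracy parameter does not multiply $n$ in the running time. One further pass checks whether the resulting ellipsoid covers the data.

For Theorem 5.1, approximate scores suffice. Sketching computes them with high probability in $O(\beta^{-2}nd\log n)+\operatorname{poly}(d,\log n,1/\beta)$ time; see [12] and [9, Theorem 1.2].

### 4.2 Comparison with earlier work

Small coresets exist for every dataset [4], and [8, 9] approximate the MVCE of any dataset using $O(\varepsilon^{-1}\log(n/d))$ rounds of reweighting. Our results describe what a single unweighted ranking achieves.

The closest statistical result is that of Glemser and Schwabe [13]. They show that D-optimal subsampling of a fixed proportion of an elliptical population selects the points outside an ellipsoid. We treat finite samples in growing dimension, with unknown shape and no moment assumption.

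Water-filling is known to be asymptotically optimal for a related log-determinant problem in multiple-access channels [14]. Equations like the one for $\mu$ are familiar from random matrix theory [15]. Leave-one-out arguments have been used for robust scatter estimators [16] and for identifying support vectors [17]. We use these ideas below. The new steps are the estimates that hold uniformly over all radii, the treatment of the data-dependent sample, and the identification of the exact active set.

## 5 Optimality gap for arbitrary radii

We first show that $G([n])$ is given, up to $O(\sqrt{dL})$, by a formula in the water-filling weights. We then compare the leverage ranking with the ranking by radius. Their agreement is controlled by
$$m=\sum_i\frac{\rho_i\mu}{(\rho_i+\mu)^2}\in(0,d).$$
The ranking can confuse two radii only if their logarithms differ by $O\big(\sqrt{L/(m+1)}+L/(m+1)\big)$. This error is large when $m$ is small. However, the rows that can be lost carry total weight only $O(m+\log d)$, and the product of the two quantities is always small. Finally, we show that any sufficiently large set of sampled rows can absorb the lost weight.

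**Theorem 5.1.** *In model (E), let $4d\le s<n\le\exp(d/\log^2d)$ and $0\le\beta\le1/5$. For any radii, with probability at least $1-C/d$, every $\beta$-approximate top-$s$ sample $S$ satisfies*
$$\operatorname{gap}(S)\le C\Big(\frac{d^2}{s}+\sqrt{d\log n}+\beta d\Big).$$

*Proof.* See Appendices A and B. ∎

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. If $s\ge4d$ and $s^{C_0}\le n\le\exp(d/\log^2d)$, then there are radii for which the top-$s$ sample satisfies, with probability at least $1-C/d$,*
$$\operatorname{gap}(S)\ge c\Big(\frac{d^2}{s}+\sqrt{d\log n}\Big).$$

*Proof.* See Appendix C. ∎

## 6 Zero optimality gap

By Theorem 5.2, exact recovery needs some information about the radii. It also needs finer estimates. Gaussian radii already agree to relative accuracy about $d^{-1/2}$, so errors of that size would conceal the ranking.

We obtain smaller errors from the fact that the water-filling matrix is nearly a multiple of the identity when the weights are spread out. A duality argument transfers this information to each leave-one-out ellipsoid. Put
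$$V=\sum_iw_i^2,\qquad v=1+\sqrt V,\qquad k(t)=\#\{i:\rho_i\ge\lambda e^t\}.$$

**Theorem 6.1.** *For each $\kappa\in(0,1)$ there is a constant $K$ such that the following holds in model (E). Suppose that $V\le(1-\kappa)d$ and*
$$\zeta:=K\,\frac{Lv(\sqrt v+L)}{d}\le1 .$$
*Then, with probability at least $1-K/d$, every $i$ satisfies*
$$\Big|\log\nu_i-\log\frac{\rho_i}{\lambda}\Big|\le\zeta,\qquad\Big|\log o_i-\log\frac{\rho_i}{\mu}\Big|\le\zeta.\tag{3}$$
*On this event, the top-$s$ sample is exact for every $s\ge k(-3\zeta)$, and every exact set has at least $k(2\zeta)$ rows.*

*Proof.* See Appendix D. ∎

Let $s_{\rm lev}$ be the least $s$ for which the top-$s$ sample is exact. Let $s_{\min}$ be the least size of any exact set.

**Corollary 6.2.** *Let $d\to\infty$, and let $\log\rho_1,\dots,\log\rho_n$, before sorting, be independent copies of a variable $Y$ with a log-concave density. Both $n$ and the law of $Y$ may depend on $d$. Define $y_0$, $p$ and the hazard rate $h$ by*
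$$n\,\mathbb E(1-e^{y_0-Y})_+=d,\qquad p=\mathbb P(Y>y_0),\qquad h=\frac{\text{density of }Y\text{ at }y_0}{p}.$$
*Suppose that $p\le1/4$, that $h$ is bounded away from zero, and that $h=o(d/\log^4n)$. Then $np\asymp dh$, with constants depending only on the lower bound for $h$, and*
$$\frac{s_{\rm lev}}{np}\to1,\qquad\frac{s_{\rm lev}}{s_{\min}}\to1\qquad\text{in probability.}$$

*Proof.* See Appendix E. ∎

## 7 Examples

In each of the following cases $Y$ has a log-concave density, and Corollary 6.2 applies.

| Data | Range of $n$ | $h$ | $s_{\rm lev}$ and $s_{\min}$ |
|---|---|---|---|
| Rotated Cauchy | $n/d\to\infty$, $\log n=o(d^{1/4})$ | $\to1/2$ | $(3/2+o(1))\,d$ |
| Multivariate $t$, fixed $\gamma$ degrees of freedom | as above | $\to\gamma/2$ | $(1+\gamma/2+o(1))\,d$ |
| Gaussian | $d^2\le n\le\exp(d^{1/10})$ | $\asymp\sqrt{d\log n}$ | $\asymp d^{3/2}\sqrt{\log n}$ |

In the first two cases, the excess $Y-y_0$ given $Y>y_0$ converges to an exponential variable whose rate is the limit of $h$. The definition of $y_0$ then gives $np=(1+h+o(1))d$.

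In the Gaussian case, $Y=\log\chi^2_d$ has hazard rate $\asymp\sqrt{d\log(1/p)}$ at its upper $p$-quantile. The relation $np\asymp dh$ gives $\log(1/p)\asymp\log n$.

The first and last rows correspond to the steepest and flattest leverage profiles tested in [1]. Both are solved exactly from a sample of asymptotically minimum size.

## 8 Conclusion

For elliptical data, leverage score sampling needs no decay of the scores. Its optimality gap, in the worst case over the radii, is of order $d^2/s+\sqrt{d\log n}$. For the standard radial laws, one computation of the scores finds the points that determine the MVCE, with a vanishing proportion of unnecessary rows. It would be interesting to extend these results to ellipsoids with unknown centre, and to directions that are not rotationally invariant.

## A Gaussian matrices with arbitrary weights

Let $g,g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $a_0,\dots,a_n\ge0$, where either $a_0>0$ or more than $d$ of the others are positive. Put
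$$M=a_0I+\sum_{i=1}^na_ig_ig_i^\top,\qquad\Psi(z)=d\log z+\frac{a_0}{z}+\sum_{i=1}^n\log\Big(1+\frac{a_i}{z}\Big).$$
The function $\Psi$ is convex in $\log z$ and attains its minimum.

**Lemma A.1.** *Let $t\ge\log d$.*

*(i) With probability at least $1-2e^{-t}$, $\ |\log\det M-\log d!-\min\Psi|\le Ct$.*

*(ii) For every $z>0$ and Borel set $A\subseteq\mathbb R$,*
$$\mathbb P\Big(-\log\big(z\,g^\top M^{-1}g\big)\in A\Big)\le e^{-t}+d\,e^{t/2}\int_A e^{-(\Psi(ze^u)-\Psi(z))/2}\,du .$$

*Proof.* (i) By Cauchy–Binet,
$$\det M=\sum_{J\subseteq[n],\,|J|\le d}a_0^{d-|J|}\Big(\prod_{i\in J}a_i\Big)\Gamma_J ,$$
where $\Gamma_J$ is the Gram determinant of $(g_i)_{i\in J}$. It is distributed as a product of independent variables $\chi^2_d,\dots,\chi^2_{d-|J|+1}$. Hence $\mathbb E\det M$ is $d!$ times the coefficient of $q^d$ in $e^{a_0q}\prod_i(1+a_iq)$. Equivalently, for every $z>0$,
$$\mathbb E\det M=d!\,e^{\Psi(z)}\,\mathbb P(N_z=d),\tag{4}$$
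where $N_z$ is a sum of independent variables, one Poisson with mean $a_0/z$ and the rest Bernoulli with means $a_i/(a_i+z)$.

At the minimiser of $\Psi$ we have $\mathbb EN_z=d$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [18]. The same holds for $N_z$, by approximating its Poisson part with binomials of the same mean. Since $\mathbb P(N_z<2d)\ge1/2$, we obtain $1/(4d)\le\mathbb P(N_z=d)\le1$.

Markov's inequality now gives the upper bound in (i). For the lower bound, $\det M/\mathbb E\det M$ is a convex combination of the variables $\Gamma_J/\mathbb E\Gamma_J$. Also $1\le\mathbb E(\chi^2_j/j)^{-1/4}\le1+C/j$. By convexity,
$$\mathbb E\Big(\frac{\det M}{\mathbb E\det M}\Big)^{-1/4}\le\prod_{j=1}^d\Big(1+\frac Cj\Big)\le d^{C},$$
and Markov's inequality applies again.

(ii) By (4), the event $\det M\le\Delta:=e^td!\,e^{\Psi(z)}$ has probability at least $1-e^{-t}$. Given $M$, the vector $y=M^{-1/2}g$ has density $(2\pi)^{-d/2}(\det M)^{1/2}e^{-y^\top My/2}$, and $|y|^2=g^\top M^{-1}g$. For fixed $y$,
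$$\mathbb E\,e^{-y^\top My/2}=e^{-a_0|y|^2/2}\prod_i(1+a_i|y|^2)^{-1/2}.$$
Bound $\det M$ by $\Delta$, average over $M$, and use polar coordinates with $|y|^{-2}=ze^u$. The probability in question is at most
$$e^{-t}+\frac{\Delta^{1/2}}{2^{d/2}\Gamma(d/2)}\int_Ae^{-\Psi(ze^u)/2}\,du .$$
The duplication formula gives $\sqrt{d!}\le d\,2^{d/2}\Gamma(d/2)$, which completes the proof. ∎

## B Proof of Theorem 5.1

Take $B=\sqrt d\,I$ and $\theta_i=g_i/|g_i|$. With probability $1-O(1/n)$, all rows satisfy
$$e^{-\eta}\rho_ig_ig_i^\top\preceq x_ix_i^\top\preceq e^{\eta}\rho_ig_ig_i^\top,\qquad\eta=C\sqrt{L/d}.\tag{5}$$
Here $\eta\le C/\log d$ is small. We intersect this event with the events below, without conditioning on it.

### B.1 The optimal value

For $u\in[0,1]^n$ put
$$f(u)=\sum_i\big(u_i\log\rho_i+\phi(u_i)\big),\qquad\phi(t)=-t-(1-t)\log(1-t).$$
The function $\phi$ is concave, $\phi'(t)=\log(1-t)$, and $-t^2\le\phi(t)\le-t^2/2$.

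For $j>d$, let $f_j$ be the maximum of $f$ over vectors supported on $[j]$ with sum $d$. The maximiser is the water-filling vector of the first $j$ radii. Its level $\lambda_j$ is at most $\lambda$, and
$$f_j=d\log\lambda_j+\sum_{i\le j}\big(\log(\rho_i/\lambda_j)\big)_+-d.\tag{6}$$

Fix $b>0$, $r\ge0$ and $u\in[0,1)^n$ with $r+\sum_iu_i=d$. Concavity of the logarithm gives, for all $z>0$,
$$\log\Big(1+\frac{u_i\rho_i}{z}\Big)\ge u_i\log\frac{\rho_i}{z}+\phi(u_i)+u_i,\qquad\frac{rb}{z}\ge r\log\frac bz+r .$$
Sum these inequalities and apply Lemma A.1(i). Since $\log d!+d=d\log d+O(\log d)$, with probability $1-O(1/n)$ we have
$$\log\det\Big(rbI+\sum_iu_i\rho_ig_ig_i^\top\Big)\ge d\log d+f(u)+r\log b-CL.\tag{7}$$

**Lemma B.1.** *For each $j\in(d,n]$, with probability $1-O(1/n)$,*
$$|G([j])-d\log d-f_j|\le C\sqrt{dL}.$$

*Proof.* The lower bound follows from (5) and (7) with $r=0$.

For the upper bound, form $M$ from the first $j$ vectors, with $a_i=(\rho_i-\lambda_j)_+$ and $a_0=(1+\sqrt{dL})\lambda_j$. Let $M_i$ and $\Psi_i$ omit the term $i$, and put $\xi_i=g_i^\top M_i^{-1}g_i$.

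Since $\sum_{i=1}^j a_i/(a_i+\lambda_j)=d$, the derivative of $\Psi_i(\lambda_je^u)$ at $u=0$ is at most $-\sqrt{dL}$. By convexity,
$$\Psi_i(\lambda_je^u)-\Psi_i(\lambda_j)\ge\sqrt{dL}\,|u|\qquad(u<0).$$
Apply Lemma A.1(ii) with $t=3L$. With probability $1-O(1/n)$, all $i\le j$ satisfy $\xi_i\le e^{\eta'}/\lambda_j$, where $\eta'=12\sqrt{L/d}$. Then
$$\rho_ig_i^\top M^{-1}g_i=\frac{\rho_i\xi_i}{1+a_i\xi_i}\le e^{\eta'}\frac{\rho_i}{\lambda_j+a_i}\le e^{\eta'}.$$
Thus $e^{-\eta-\eta'}M^{-1}$ is feasible in (P), and $G([j])\le\log\det M+C\sqrt{dL}$. By (6), $\Psi(\lambda_j)=f_j+d+1+\sqrt{dL}$. Lemma A.1(i) finishes the proof. ∎

### B.2 Replacing the identity by an arbitrary sample

**Lemma B.2.** *Fix $T\subseteq[n]$, $a>0$ and an integer $q\ge2d$. Let $N\succeq0$ depend only on $(g_i)_{i\in T}$. With probability $1-O(1/n)$, every $U\subseteq[n]\setminus T$ of size $q$ satisfies*
$$\log\det(N+aW_U)\ge\log\det(N+aI)-C\Big(\frac{d^2}{q}+\sqrt{dL}\Big),\qquad W_U=\frac1q\sum_{i\in U}g_ig_i^\top .$$

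*Proof.* Write $W=W_U$ and $H=a(N+aI)^{-1}$, so that $0\prec H\preceq I$. Jensen's operator inequality [19] gives
$$\log(I-H+H^{1/2}WH^{1/2})\succeq H^{1/2}(\log W)H^{1/2}.$$
Take traces and use $W-I-\log W\succeq0$. This yields
$$\log\frac{\det(N+aW)}{\det(N+aI)}\ge\operatorname{tr}(H\log W)\ge\log\det W-\operatorname{tr}\big((I-H)(W-I)\big).$$

With probability $1-O(1/n)$, every $i\notin T$ satisfies $g_i^\top(I-H)g_i\le\operatorname{tr}(I-H)+C\sqrt{dL}$. The last trace is then at most $C\sqrt{dL}$ for every $U$.

For fixed $U$, $\det(qW)$ is distributed as a product of independent variables $\chi^2_q,\dots,\chi^2_{q-d+1}$. Let $l=\lceil q\sqrt{L/d}\,\rceil\le q/8$. Since $\mathbb E(\chi^2_j)^{-l}\le(j-2l)^{-l}$ for $j>2l$,
$$\mathbb E(\det W)^{-l}\le\Big(1-\frac{d+2l}{q}\Big)^{-ld}\le\exp\frac{2ld(d+2l)}{q}.$$
Use Markov's inequality and a union bound over at most $n^q$ sets. With probability at least $1-n^{-q}$, every $U$ satisfies
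$$-\log\det W\le\frac{2qL}{l}+\frac{2d(d+2l)}{q}\le\frac{2d^2}{q}+C\sqrt{dL}.\qquad∎$$

### B.3 The leverage ranking

In this subsection $a_0=0$ and $a_i=\rho_i$. Put $D(u)=\Psi(\mu e^u)-\Psi(\mu)$. Writing $p_i(u)=\rho_i/(\rho_i+\mu e^u)$, we have
$$D'=d-\sum_ip_i,\qquad D''=\sum_ip_i(1-p_i),\qquad|D'''|\le D''.$$
Also $D(0)=D'(0)=0$ and $D''(0)=m$. Let $u_0$ be the least $u\ge1$ with $D(u)\ge12\log d$, and set $z_0=\mu e^{u_0}$. By (2), at most $2d$ indices have $\rho_i>z_0$.

**Lemma B.3.** *We have $D'(u_0)\ge1/2$ and*
$$d-\sum_i(1-z_0/\rho_i)_+\le C(m+\log d).$$

*Proof.* The distance from $D'$ to the integers is at most $\sum_i\min(p_i,1-p_i)\le2D''$. If $D'(u_0)<1/2$, then $D'\le2D''$ throughout $[0,u_0]$. Integration gives $D(u_0)\le1$, a contradiction.

Checking the cases $\rho\le z$ and $\rho>z$ separately gives
$$\frac{\rho}{\rho+z}-\Big(1-\frac z\rho\Big)_+\le\frac{2\rho z}{(\rho+z)^2}.$$
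So the quantity to be bounded is at most $D'(u_0)+2D''(u_0)$.

Since $u_0\ge1$ and $|D'''|\le D''$,
$$D(u_0)\ge D''(u_0)\int_0^1te^{-t}\,dt\ge\tfrac14D''(u_0).$$
Convexity gives $D'(u_0-1)\le D(u_0)$, and hence
$$D'(u_0)\le D'(u_0-1)+(e-1)D''(u_0)\le8D(u_0).$$
Finally, $D(u_0)=\max\{D(1),12\log d\}$ and $D(1)\le(e-2)m$. ∎

**Lemma B.4.** *With probability $1-O(1/d)$, every $\beta$-approximate top-$s$ sample $S$ has the following properties.*

*(a) It contains every $i$ with $\rho_i>z_0$.*

*(b) If $i\notin S$ and $j\in S$, then*
$$\log\frac{\rho_i}{\rho_j}\le\omega:=2\beta+C\Big(\sqrt{\frac{L}{m+1}}+\frac{L}{m+1}\Big).$$

*Proof.* Let $i\notin S$ and $j\in S$. Then $\ell_i\le e^\beta d/s\le1/3$. On $(0,1/3]$, the derivative of $\log\frac{\ell}{1-\ell}$ with respect to $\log\ell$ is at most $2$. Hence $o_i\le\min\{1/2,\,e^{2\beta}o_j\}$.

Put $\xi_i=g_i^\top(\sum_{l\ne i}\rho_lg_lg_l^\top)^{-1}g_i$. By (1) and (5),
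$$\rho_i\xi_i\le1,\qquad\rho_i\xi_i\le e^{2\beta+4\eta}\rho_j\xi_j\le2\rho_j\xi_j.\tag{8}$$
If $\Psi_i$ omits the term $i$, then
$$\Psi_i(\mu e^u)-\Psi_i(\mu)\ge D(u)-(-u)_+.\tag{9}$$

(a) If $\rho_i>z_0$ and $i\notin S$, then $1/\xi_i>z_0$ by (8). Apply Lemma A.1(ii) with $t=4\log d$. By (9) and Lemma B.3, the event $1/\xi_i>z_0$ has probability at most
$$d^{-4}+d^3\int_{u_0}^\infty e^{-D(u)/2}\,du\le d^{-4}+4d^{-3}.$$
There are at most $2d$ such indices.

(b) First suppose $m\ge12$. From $D''(u)\ge me^{-|u|}$ we obtain $D(u)\ge\frac m3\min(u^2,|u|)$. Define $\omega_0>0$ by $m\min(\omega_0^2,\omega_0)=100L$. Then $100L/\omega_0=m\min(\omega_0,1)\ge12$, and so
$$D(u)-|u|\ge25L\,|u|/\omega_0\qquad(|u|\ge\omega_0).$$
By (9) and Lemma A.1(ii) with $t=3L$, all indices satisfy $|\log(\mu\xi_i)|\le\omega_0$ with probability $1-O(1/n)$. Now (8) gives $\log(\rho_i/\rho_j)\le2\beta+4\eta+2\omega_0$, which is at most $\omega$ because $m\le d$.

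Now suppose $m<12$. For a pair $i\ne j$, put
$$H=\Big(\sum_{l\ne i,j}\rho_lg_lg_l^\top\Big)^{-1},\qquad\alpha_i=\rho_ig_i^\top Hg_i,\qquad\alpha_j=\rho_jg_j^\top Hg_j .$$
Then $\rho_i\xi_i\ge\alpha_i/(1+\alpha_j)$ and $\rho_j\xi_j\le\alpha_j$. Thus (8) implies
$$\alpha_i\le(1+\alpha_j)\min(1,2\alpha_j)\le3\alpha_j .$$

The matrix $H$ is independent of $g_i$ and $g_j$. Markov's inequality gives $g_j^\top Hg_j\le n^3\operatorname{tr}H$, except with probability $n^{-3}$. Projecting onto a top eigenvector of $H$ gives $g_i^\top Hg_i\ge n^{-7}\operatorname{tr}H$, except with probability $n^{-3}$. A union bound over pairs yields $\rho_i/\rho_j\le3n^{10}$, as required. ∎

### B.4 Completion of the proof

Let $q=\lfloor s/2\rfloor\ge2d$. We first show that
$$f_q\ge f_n-d^2/q.\tag{10}$$
Replace $w_i$ by $\max(w_i,\tau)$ for $i\le q$ and by zero for $i>q$, choosing $\tau\le d/q$ to preserve the sum. Weight moves only to larger radii, so the linear part of $f$ does not decrease. The other part decreases by at most $q\tau^2$. This proves (10).

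Let $u$ attain $f_q$, and define the deterministic quantities
$$T=\{i\le q:\rho_i>\min(z_0,e^\omega\rho_s)\},\qquad b=e^{-\omega}\rho_s,\qquad r=\sum_{i\notin T}u_i .$$
Every index with $\rho_i>z_0$ lies in $T$ and has $u_i\ge1-z_0/\rho_i$, because $\lambda_q\le z_0$. Lemma B.3 therefore gives $r\le\min\{d,\,C(m+\log d)\}$. Since $L\log d\le\sqrt{dL}$,
$$\omega r\le2\beta d+C\big(\sqrt{mL}+L\log d\big)\le2\beta d+C\sqrt{dL}.\tag{11}$$

The set $S$ omits an index of $[s]$ exactly when it contains an index outside $[s]$. Hence Lemma B.4 shows that $T\subseteq S$, and that $\rho_j\ge b$ for all $j\in S$.

Choose any $U\subseteq S\setminus T$ of size $q$. Give weight $u_i$ to each $i\in T$, and weight $r/q$ to each row of $U$. With $N=\sum_{i\in T}u_i\rho_ig_ig_i^\top$, (5) gives
$$G(S)\ge\log\det(N+rbW_U)-d\eta .$$
Apply Lemma B.2 if $r>0$, and then (7), to obtain
$$G(S)\ge d\log d+\sum_{i\in T}\big(u_i\log\rho_i+\phi(u_i)\big)+r\log b-C\Big(\frac{d^2}{s}+\sqrt{dL}\Big).$$
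For $i\in[q]\setminus T$ we have $\log(\rho_i/b)\le2\omega$ and $\phi(u_i)\le0$. Thus
$$G(S)\ge d\log d+f_q-2\omega r-C\Big(\frac{d^2}{s}+\sqrt{dL}\Big).$$
The theorem follows from (10), (11) and Lemma B.1 with $j=n$. ∎

## C Proof of Theorem 5.2

Take $B=I$ and $C_0\ge10$. We use two sequences of radii. Both have $\rho_i=1$ for $i>s$, and $1+1/d\le\rho_i\le d$ for $i\le s$.

We have $\mathbb E\|\frac dn\sum_i\theta_i\theta_i^\top-I\|_F^2\le d^2/n$. So with probability at least $1-1/d$,
$$\Big\|\frac dnX^\top X-I\Big\|\le\frac{d^{3/2}}{\sqrt n}+\frac{d^2s}{n}\le\frac1{4d}.$$
On this event the top-$s$ sample is $[s]$.

**First sequence.** Let $\rho_i=1+1/d$ for all $i\le s$. Then $f_s\le1+s\phi(d/s)\le1-d^2/(2s)$, while $f_n\ge n\phi(d/n)\ge-1$. Lemma B.1 gives
$$\operatorname{gap}([s])\ge\frac{d^2}{2s}-C_1\sqrt{dL}\tag{12}$$
for an absolute constant $C_1$.

**Second sequence.** Let $r=\lfloor d/2\rfloor$ and $d'=d-r$. Put $\rho_i=d$ for $i\le r$, and $\rho_i=1+1/d$ for $r<i\le s$.

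Let $A=\sum_{i\le r}x_ix_i^\top$, let $P$ be the projection onto its kernel, and let $\Delta$ be the product of its nonzero eigenvalues. The standard smallest singular value bound for an $r\times d$ Gaussian matrix gives $\|A^+\|\le C/d$, except with probability $e^{-cd}$. Here $A^+$ is the pseudoinverse.

Condition on the first $r$ rows. For $i>r$, the variable $|P\theta_i|^2$ has law $\operatorname{Beta}(d'/2,r/2)$ and is independent of the uniform direction of $P\theta_i$. Set $\pi_i=(d/d')|P\theta_i|^2$. The beta density gives
$$ce^{-Cdt^2}\le\mathbb P(\pi_i\ge1+t)\le Ce^{-cdt^2}\qquad(0\le t\le1/4).$$
Consequently, with probability $1-O(1/d)$:

- every $i\in(r,s]$ has $\pi_i\le1+C\sqrt{\log s/d}$;
- at least $\sqrt n$ indices $i>s$ have $\pi_i\ge1+c\sqrt{L/d}$.

By the first fact, $A^++(d/d')(1-C\sqrt{\log s/d})P$ is feasible in (P) for $[s]$, if $C$ is large enough. Hence
$$G([s])\le\log\Delta+d'\log(d'/d)+C\sqrt{d\log s}.$$

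For the full data, give unit weight to the first $r$ rows. Spread weight $d'$ equally over the rows in the second fact. Since $\sqrt n\ge d^5$, the second moment bound above shows that their normalised projections give a matrix at least $(1-1/d)P$, with probability $1-O(1/d)$. Taking a Schur complement, we obtain
$$G([n])\ge\log\Delta+d'\log(d'/d)+c\sqrt{dL}-C .$$
Since $L\ge C_0\log s$, the gap is at least $c\sqrt{dL}$ once $C_0$ is large.

Use the first sequence when $d^2/s\ge4C_1\sqrt{dL}$, and the second otherwise. ∎

## D Proof of Theorem 6.1

Take $B=I$. In this appendix $c$ and $C$ may depend on $\kappa$, and $K$ is chosen last. The assumption $\zeta\le1$ implies $L^2\le d/K$.

Let $H$ be symmetric and independent of a uniform unit vector $\theta$, and let $H_0=H-(\operatorname{tr}H/d)I$. With probability at least $1-2n^{-4}$,
$$\Big|\theta^\top H\theta-\frac{\operatorname{tr}H}{d}\Big|\le\frac Cd\big(\sqrt L\,\|H_0\|_F+L\|H_0\|\big).\tag{13}$$
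Indeed, writing $g=|g|\theta$ and applying Jensen's inequality gives $\mathbb Ee^{td\,\theta^\top H_0\theta}\le\mathbb Ee^{t\,g^\top H_0g}$. The usual Chernoff bound for Gaussian quadratic forms then proves (13).

### D.1 Fixed weights

**Lemma D.1.** *Let $a_i\ge0$ and $p_i=a_i/(1+a_i)$ satisfy $\sum_ip_i=d$ and $\sum_ip_i^2\le V$. Put $M_J=\sum_{i\notin J}a_i\theta_i\theta_i^\top$. With probability $1-O(1/n)$, every $J$ with $|J|\le2$ satisfies*
$$\|M_J^{-1}\|\le C,\qquad\|M_J^{-1}-I\|_F\le Cv\sqrt L,$$
*and*
$$|\theta_j^\top M_J^{-1}\theta_j-1|\le\sigma:=CLv/d\qquad\text{for all }j\in J .$$

*Proof.* **Operator norm.** Order the $p_i$ decreasingly. Since $\sum_{i>d}p_i=\sum_{i\le d}(1-p_i)$ and $\sum_ip_i(1-p_i)\ge\kappa d$, we have $\sum_{i>d}p_i\ge\kappa d/2$.

Let $b_i=\min(p_i,p_d)\le a_i$. For large $d$,
$$\sum_{i\notin J}b_i-p_d\ge d(p_d+\kappa/4).$$
Gordon's inequality [20], together with Gaussian concentration, states that
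$$\lambda_{\min}\Big(\sum_{i\notin J}b_ig_ig_i^\top\Big)^{1/2}\ge\mathbb E\Big(\sum_{i\notin J}b_i\gamma_i^2\Big)^{1/2}-\sqrt{p_d}\,(\sqrt d+t)$$
with probability at least $1-e^{-t^2/2}$, where the $\gamma_i$ are independent standard normal variables.

By the Gaussian Poincaré inequality, the expectation is at least $(\sum_{i\notin J}b_i-p_d)^{1/2}$. With $t=\kappa\sqrt d/20$, the right side is therefore at least $\kappa\sqrt d/20$. Write $\theta_i=g_i/|g_i|$. We have $\max_i|g_i|^2\le2d$ with probability $1-O(1/n)$, and a union bound over $J$ gives $\|M_J^{-1}\|\le C$.

**Traceless part.** We claim that $M_J^{-1}$ is within $Cv\sqrt L$ of a multiple of $I$ in Frobenius norm. If $V\ge d/8$, this follows from the operator norm bound.

Suppose $V<d/8$. At most $4V$ indices have $a_i>1$, and the others have $p_i\le a_i\le2p_i$. Write
$$\sum_{a_i\le1}a_i\theta_i\theta_i^\top=\alpha I+Z,\qquad\alpha=\frac1d\sum_{a_i\le1}a_i\ge\frac12 .$$
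Then $\mathbb E\|Z\|_F^2\le4V$. The bounded differences inequality gives $\|Z\|_F\le C\sqrt{VL}$ with probability $1-O(1/n)$. Deleting the terms in $J$, with $\alpha$ unchanged, replaces $Z$ by a matrix $Z_J$ with $\|Z_J\|_F\le\|Z\|_F+2$.

Let $\Pi$ project onto the orthogonal complement of $\{\theta_i:a_i>1\}$. Then
$$(M_J^{-1}-\alpha^{-1}I)\Pi=-\alpha^{-1}M_J^{-1}Z_J\Pi .$$
The matrix $(M_J^{-1}-\alpha^{-1}I)(I-\Pi)$ has rank at most $4V$ and norm at most $C$. This proves the claim.

**Trace.** Let $\tau=\operatorname{tr}(M_\emptyset^{-1})/d$. The difference $M_J^{-1}-M_\emptyset^{-1}$ has rank at most two and norm at most $C$. Hence $\operatorname{tr}(M_J^{-1})/d=\tau+O(1/d)$. By (13),
$$\theta_j^\top M_J^{-1}\theta_j=\tau+O(Lv/d)\qquad(j\in J).$$

Put $\xi_j=\theta_j^\top M_{\{j\}}^{-1}\theta_j$. The leverage scores of the rows $\sqrt{a_j}\,\theta_j$ sum to $d$, so
$$\sum_j\frac{a_j\xi_j}{1+a_j\xi_j}=d=\sum_j\frac{a_j}{1+a_j}.$$
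Thus $\min_j\xi_j\le1\le\max_j\xi_j$, which forces $\tau=1+O(Lv/d)$. Both remaining assertions follow, since $\sqrt d\cdot Lv/d\le v\sqrt L$. ∎

### D.2 The leverage scores

Take $a_i=\rho_i/\mu$, so that $\sum_ip_i=d$. We have $w_i\ge p_i$ exactly when $\rho_i(1/\lambda-1/\mu)\ge1$, which holds on an initial segment of indices. The differences $w_i-p_i$ sum to zero, and $w_i+p_i$ is non-increasing. Therefore
$$V-\sum_ip_i^2=\sum_i(w_i-p_i)(w_i+p_i)\ge0 .$$
Lemma D.1 applies, and (1) gives $|\mu o_i/\rho_i-1|\le\sigma$. This is the second estimate in (3).

### D.3 The leave-one-out ellipsoids

Rescale so that $\lambda=1$. Apply Lemma D.1 with $a_j=(\rho_j-1)_+=w_j\rho_j$, for which $p_j=w_j$.

Fix $i$, and put $N=M_{\{i\}}$ and $Q=Q_{[n]\setminus\{i\}}$. Both are independent of $\theta_i$. For $j\ne i$, with $\xi=\theta_j^\top M_{\{i,j\}}^{-1}\theta_j$,
$$x_j^\top N^{-1}x_j=\frac{\rho_j\xi}{1+a_j\xi}\le(1+\sigma)\frac{\rho_j}{1+a_j}\le1+\sigma .$$
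By Proposition 2.1, $Q^{-1}$ is the matrix of a design on these rows. Hence $\operatorname{tr}(N^{-1}Q^{-1})\le(1+\sigma)d$. Feasibility of $Q$ gives $\operatorname{tr}(NQ)\le d$.

The eigenvalues $t_1,\dots,t_d$ of $N^{1/2}QN^{1/2}$ therefore satisfy
$$\sum_l\frac{(t_l-1)^2}{t_l}\le\sigma d,\qquad(1-\sigma)d\le\sum_lt_l\le d,$$
where the lower bound uses Cauchy–Schwarz.

Write $N^{1/2}QN^{1/2}-I=E_1+E_2$, where $E_2$ is the spectral part with $t_l>2$. Then
$$\|E_1\|_F^2\le2\sigma d,\qquad E_2\succeq0,\qquad\operatorname{tr}E_2\le2\sigma d,\qquad|\operatorname{tr}E_1|\le3\sigma d .$$
Put $H_l=N^{-1/2}E_lN^{-1/2}$ for $l=1,2$, so that $Q=N^{-1}+H_1+H_2$. Since $\sigma d=CLv$, Lemma D.1 gives
$$|\operatorname{tr}H_1|\le|\operatorname{tr}E_1|+\|N^{-1}-I\|_F\|E_1\|_F\le CLv^{3/2},$$
$$\|H_1\|_F\le C\sqrt{Lv},\qquad\|H_2\|_F\le\operatorname{tr}H_2\le CLv .$$

The matrices $H_1,H_2$ are independent of $\theta_i$. Apply (13) to each, and use $|\theta_i^\top N^{-1}\theta_i-1|\le\sigma$. With probability $1-O(1/n)$, every $i$ satisfies
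$$\Big|\frac{\nu_i}{\rho_i}-1\Big|=|\theta_i^\top Q\theta_i-1|\le\frac Cd\big(Lv^{3/2}+L^2v\big).$$
For large $K$ this is at most $\zeta/2$, which proves the first estimate in (3).

Finally, a row with $\nu_i\ge1$ has $\rho_i\ge\lambda e^{-\zeta}$. Any row $j$ with $\ell_j\ge\ell_i$ then has $\rho_j\ge\lambda e^{-3\zeta}$. Thus the top $k(-3\zeta)$ rows contain every $i$ with $\nu_i\ge1$. Also, every row with $\rho_i\ge\lambda e^{2\zeta}$ has $\nu_i>1$. Lemma 2.2 completes the proof. ∎

## E Proof of Corollary 6.2

Constants may depend on the lower bound for $h$. For a log-concave law, the density at the upper $t$-quantile is a non-negative concave function of $t\in(0,1)$ [21]. Since $p\le1/4$, it lies between $hp/2$ and $2hp$ for $t\in[p/2,2p]$. These density bounds therefore hold on the interval $|y-y_0|\le1/(4h)$. The survival function is also log-concave, so $\mathbb P(Y>y)\le pe^{-h(y-y_0)}$ for all $y$.

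Put $\psi_y=(1-e^{y-Y})_+\le(Y-y)_+$. Uniformly for $|y-y_0|\le1/(8h)$, the preceding bounds give
$$\mathbb E\psi_y\asymp\frac ph,\qquad\mathbb E\psi_y^2\le\frac{Cp}{h^2},\qquad-\frac{d}{dy}\mathbb E\psi_y=\mathbb E\big[e^{y-Y};\,Y>y\big]\ge cp .$$
Taking $y=y_0$ shows that $np\asymp dh$.

Fix $\delta\in(0,1/16)$. At $y=y_0\mp\delta/h$, the sum $\sum_i(1-e^y/\rho_i)_+$ has mean at least $(1+c\delta)d$ and at most $(1-c\delta)d$, respectively. Its variance is $O(d)$. By Chebyshev's inequality, with probability tending to one,
$$|\log\lambda-y_0|\le\delta/h.\tag{14}$$

On this event, $V$ is bounded by a sum of $n$ independent copies of $\psi_{y_0-\delta/h}^2$. That sum has mean and variance $O(d/h)$, and $d/h\to\infty$. So $V\le Cd/h$ with probability tending to one.

Likewise, with probability tending to one, at least $np/32$ rows have $\log\rho_i-y_0\in[1/(8h),1/(4h)]$. By (14), each has $w_i(1-w_i)\ge c/h$. Hence
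$$d-V=\sum_iw_i(1-w_i)\ge\kappa d$$
for a constant $\kappa>0$. Moreover,
$$h\zeta\le C\Big(L\,(h/d)^{1/4}+L^2(h/d)^{1/2}\Big)\to0 .$$

Theorem 6.1 now applies conditionally on the radii, and gives
$$k(2\zeta)\le s_{\min}\le s_{\rm lev}\le k(-3\zeta).$$
By (14), both ends lie between the numbers of rows with $\log\rho_i\ge y_0\pm2\delta/h$. These are binomial variables with means $(1+O(\delta))np$, and $np\to\infty$. Since $\delta$ was arbitrary, $s_{\min}/(np)$ and $s_{\rm lev}/(np)$ both tend to one in probability. ∎
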